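# On the semilocal convergence of the inverse-free Jarratt method under a Lipschitz condition, with the optimal constant in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the inverse-free Jarratt method for operators whose first derivative is Lipschitz continuous. Let $M$ and $M_0\le M$ be the affine invariant Lipschitz and center-Lipschitz constants on a ball of radius $20\eta/9$ about the starting point, where $\eta$ bounds the first Newton step. The method converges in every Banach space if $\eta\sqrt{M_0M}\le 0.47$, and in every Hilbert space if $\eta\sqrt{M_0M}\le 1/2$. The constant $1/2$ is optimal in Hilbert spaces, and it is not valid in all Banach spaces. Both inequalities are weaker than those of Argyros, Cho and Khattri, who also need bounds on the third derivative and on its Lipschitz constant. When such bounds exist, whatever their size, the convergence is of order four, provided $M_0\eta<1/2$.

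**MSC:** 65J15; 65H10; 47J25; 49M15

**Keywords:** Jarratt method; Kantorovich condition; Banach space; Hilbert space; center-Lipschitz condition; semilocal convergence

## 1 Introduction

Let $F$ be a Fréchet-differentiable operator from a convex subset $\mathcal D$ of a Banach space $\mathcal X$ into a Banach space $\mathcal Y$. We want to compute a solution $x^*$ of

$$F(x)=0. \tag{1.1}$$

Integral equations, boundary value problems and optimality conditions all lead to (1.1), and they are usually solved by iteration. A semilocal theorem guarantees convergence from information about the starting point, without assuming that a solution exists.

We consider the inverse-free Jarratt method (JM) [1–3]:

$$
\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\\
B_n&=F'(x_n)^{-1}\Big(F'\big(x_n+\tfrac23(y_n-x_n)\big)-F'(x_n)\Big),\\
x_{n+1}&=y_n-\tfrac34B_n\big(I-\tfrac32B_n\big)(y_n-x_n).
\end{aligned}\tag{1.2}
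$$

Argyros, Chen and Qian [2] proved its semilocal convergence when $F'''$ is bounded and Lipschitz continuous. Ezquerro, Gutiérrez, Hernández and Salanova [4] analysed it by recurrence relations under two types of conditions. Argyros, Cho and Khattri [1] added a center-Lipschitz constant to the hypotheses of [2]. Argyros and George [5] used only the first derivative, but their result is local, so it presupposes a solution.

Newton's method converges under the Kantorovich condition alone [6], and so does the two-step Newton method (see [7, Corollary 3.1]). To our knowledge, it was not known whether this holds for (JM). We show that it holds in Hilbert spaces and fails in general Banach spaces.

We assume that $x_0\in\mathcal D$, that $\Gamma_0=F'(x_0)^{-1}\in\mathcal L(\mathcal Y,\mathcal X)$, and that for some $\eta>0$, $0<M_0\le M$ and all $x,y\in\mathcal D$,

$$\|\Gamma_0F(x_0)\|\le\eta, \tag{1.3}$$

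$$\|\Gamma_0(F'(x)-F'(x_0))\|\le M_0\|x-x_0\|, \tag{1.4}$$

$$\|\Gamma_0(F'(x)-F'(y))\|\le M\|x-y\|. \tag{1.5}$$

We set $h_0=M_0\eta$ and $h=M\eta$, and write $U$ and $\bar U$ for open and closed balls. If $\bar U(x_0,20\eta/9)\subseteq\mathcal D$, then (JM) converges to a solution in each of the following cases.

- $\sqrt{h_0h}\le0.47$ (Theorem 3.4).
- $\sqrt{h_0h}\le1/2$ and $h_0\le0.45$ (Theorem 3.4).
- $h_0\le0.18$, even without (1.5) (Proposition 3.5).
- $\sqrt{h_0h}\le1/2$ and $\mathcal X$ is a Hilbert space (Theorem 4.2).

Section 2 recalls the earlier criteria. Sections 3 and 4 treat Banach and Hilbert spaces. Section 5 deals with the order of convergence and with sharpness.

## 2 Earlier semilocal convergence analysis of (JM)

In [1, 2], $F$ is three times differentiable, and for $x,y\in\mathcal D$,

$$\|\Gamma_0F''(x)\|\le M,\qquad \|\Gamma_0F'''(x)\|\le N,\qquad \|\Gamma_0(F'''(x)-F'''(y))\|\le L\|x-y\|. \tag{2.1}$$

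The first bound implies (1.5). We recall the following result only for comparison.

**Theorem 2.1** ([2]; see [1, Theorem 2.1]) *Assume (1.3) and (2.1). There is an explicit constant $K=K(M,N,L)\ge M$ such that (JM) converges to a solution whenever $K\eta\le0.46568$ and $\bar U\big(x_0,(1-\sqrt{1-2K\eta})/K\big)\subseteq\mathcal D$.*

**Remarks 2.2** (1) The main theorem of [1] (Theorem 3.4 there) requires, among other conditions, a positive root of

$$f_1(t)=h(1+h)t+4h_0\alpha(\alpha+2)-2\alpha,\qquad \alpha=h(1+h)/2 .$$

Since $f_1(t)=2\alpha[t-1+h_0(4+h+h^2)]$, this means that $h_0(4+h+h^2)<1$. As $4+h^2\ge4h$, it forces

$$h_0<\tfrac14,\qquad h_0h<\tfrac15<0.47^2. \tag{2.2}$$

Thus the criteria of both [1] and [2] imply $\sqrt{h_0h}<0.47$, for all values of $N$ and $L$.

(2) We shall use some classical consequences of (1.3) and (1.4); see [6, 8]. Replacing $F$ by $\Gamma_0F$ does not change (JM), so in all proofs we take $F'(x_0)=I$. For $x\in\mathcal D$, the Banach lemma and the mean value inequality give

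$$\|F'(x)^{-1}\|\le\frac1{1-M_0\|x-x_0\|}\qquad\text{if } M_0\|x-x_0\|<1, \tag{2.3}$$

$$\|x-F(x)-y_0\|\le\tfrac12M_0\|x-x_0\|^2. \tag{2.4}$$

For $h_0\le1/2$, put

$$S=\sqrt{1-2h_0},\qquad \tau=\frac2{1+S},\qquad r=\tau\eta .$$

Then $r=\eta+M_0r^2/2$ and $M_0r=1-S$. Suppose that $h_0<1/2$ and $\bar U(x_0,r)\subseteq\mathcal D$. By (2.4) and (1.4), the map $x\mapsto x-F(x)$ is a contraction of this ball into itself. Hence the ball contains a solution $x^*$, and

$$\|x^*-y_0\|\le(\tau-1)\eta. \tag{2.5}$$

There is no other solution $x'$ in $\mathcal D\cap U(x_0,2/M_0-r)$, because the average of $M_0\|x-x_0\|$ over the segment $[x^*,x']$ is less than $1$.

## 3 Semilocal convergence analysis of (JM) in Banach spaces

The analyses in [1, 2] add up the lengths of the steps. We instead estimate the distance to the solution provided by Remarks 2.2(2). Passing between semilocal and local estimates is an old device for Newton's method; see Rall [9].

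**Definition 3.1** For $h_0<1/2$, put $\varepsilon=(h_0+h_0^2)/2$ and

$$E_1=\tau-1+\varepsilon,$$

$$E_2=h\Big[\frac{17}{144}+\frac{11h_0}{54}+\Big(\frac12+\frac{h_0}3\Big)\Big(\tau-\frac23\Big)^2\Big]+\frac49h_0^2(\tau-1).$$

Define the polynomial

$$f(u)=u\Big[\Big(\frac{17}{144}+\frac{11\beta}{36}\Big)\Big(1+\frac u2\Big)^2+\frac{(1+\beta)(1+u)^2}{18}+\frac{\beta^2}2\Big],\qquad \beta=\frac{u(2+u)}3 .$$

Starting from $\xi_1=\eta\min\{E_1,E_2\}$ and $a_1=1-h_0(1+\varepsilon)$, define for $n\ge1$

$$u_n=\frac{M\xi_n}{a_n},\qquad \xi_{n+1}=f(u_n)\xi_n,\qquad a_{n+1}=S-M_0\xi_{n+1}. \tag{3.1}$$

We say that *condition* (K) holds if

$$\sqrt{h_0h}\le0.47,\qquad\text{or}\qquad \sqrt{h_0h}\le\tfrac12\ \text{ and }\ h_0\le0.45 .$$

Since $h_0\le h$, condition (K) implies $h_0\le0.47$.

**Lemma 3.2** *Under* (K), *all $a_n$ are positive, $u_1\le0.59$, and $u_{n+1}\le u_n\le3/4$ for $n\ge2$. Moreover,*

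$$\xi_{n+1}\le\min\{0.86,\ 1.15u_n\}\,\xi_n\quad(n\ge1),\qquad \xi_2\le u_1\xi_1,\qquad r+u_1\xi_1\le2\eta .$$

*In particular, $\xi_n\to0$ quadratically.*

*Proof* We first bound $u_1$. It increases with $h$, so we may take $h=c/h_0$ with $c=1/4$ or $c=0.47^2$.

The power series in $h_0$ of $\tau=1+h_0/2+h_0^2/2+5h_0^3/8+\cdots$ and of $1/a_1$ have nonnegative coefficients. Hence $hE_1/a_1$ is a power series with nonnegative coefficients, and it is increasing in $h_0$. Likewise, $hE_2/a_1$ is a Laurent series with nonnegative coefficients, and it is convex in $h_0$. Direct evaluation gives the following values.

| $h_0$ | $h$ | $\tau$ | $a_1$ | $E_i$ | $hE_i/a_1$ |
|---|---|---|---|---|---|
| $0.25$ | $1$ | $1.1715\ldots$ | $0.7109\ldots$ | $E_1=0.3278\ldots$ | $<0.462$ |
| $0.25$ | $1$ | $1.1715\ldots$ | $0.7109\ldots$ | $E_2=0.3224\ldots$ | $<0.454$ |
| $0.45$ | $5/9$ | $1.5194\ldots$ | $0.4031\ldots$ | $E_2=0.4259\ldots$ | $<0.588$ |
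| $0.47$ | $0.47$ | $1.6064\ldots$ | $0.3676\ldots$ | $E_2=0.4326\ldots$ | $<0.554$ |

For $c=1/4$, use monotonicity on $(0,0.25]$ and convexity on $[0.25,0.45]$. This also covers $c=0.47^2$ with $h_0\le0.45$. For $c=0.47^2$, use convexity on $[0.45,0.47]$. In all cases $u_1\le0.59$.

The function $f(u)/u$ is increasing. It is less than $0.801$ at $u=0.59$ and less than $1.144$ at $u=3/4$. Hence $\xi_2\le u_1\xi_1$ and $u_1f(u_1)<0.28$.

The ratio $a_1/S=1+h_0(\tau-1-\varepsilon)/S$ increases with $h_0$ and is less than $1.51$ at $h_0=0.47$. Therefore

$$M_0\xi_2\le M\xi_2=u_1f(u_1)a_1<0.28\cdot1.51\,S<\tfrac37S .$$

It follows that $a_2\ge4S/7$ and $u_2\le3/4$. Since $f(3/4)<0.86$, induction shows that, for $n\ge2$, the sequences $\xi_n$ and $u_n$ decrease and $a_n$ increases. This gives the stated bounds on $\xi_{n+1}$.

Finally, if $h_0\le0.43$, then $\tau<1.456$ and $E_1<0.763$, so

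$$r+u_1\xi_1\le(\tau+0.59E_1)\eta<2\eta.$$

If $0.43\le h_0\le0.47$, then $\tau<1.607$ and $a_1<0.438$, so

$$r+u_1\xi_1=(\tau+u_1^2a_1/h)\eta<(1.607+0.355)\eta<2\eta.\qquad\square$$

To avoid second derivatives we use Riemann–Stieltjes integrals. If $A$ is an operator-valued function with Lipschitz constant $C$ and $v$ is continuous, then

$$\Big\|\int \mathrm dA(s)\,v(s)\Big\|\le C\int\|v(s)\|\,\mathrm ds. \tag{3.2}$$

For one step of (JM) from a point $x$, we write $G=F'(x)^{-1}F$ and

$$d=-G(x),\qquad y=x+d,\qquad p=x+\tfrac23d,\qquad B=G'(p)-I,$$

so that the next iterate is $x_+=y-\frac34Bd+\frac98B^2d$.

**Lemma 3.3** *Let $x,x^*\in\mathcal D$, with $F(x^*)=0$ and $F'(x)$ invertible. Let $G'$ have Lipschitz constant $\omega$ on $\mathcal D$.*

(i) *If $y\in\mathcal D$ and $\|B\|\le\beta$, then*

$$\|x_+-x^*\|\le\omega\Big[\Big(\frac{17}{144}+\frac{11\beta}{36}\Big)\|d\|^2+\frac{1+\beta}2\|x^*-p\|^2\Big]+\beta^2\|x^*-y\| .$$

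(ii) *If $\|x-x^*\|\le\xi$ and $\omega\xi\le u$, then $\|y-x^*\|\le u\xi/2$. If also $y\in\mathcal D$, then $\|x_+-x^*\|\le f(u)\xi$.*

*Proof* (i) Put $A(s)=G'(x+sd)-I$ and $z=x^*-y$. For real $\kappa$, define

$$T_\kappa=\Big(\int_0^{2/3}(\kappa-s)\,\mathrm dA(s)\Big)d=\Big(\int_0^{2/3}A(s)\,\mathrm ds\Big)d+\Big(\kappa-\frac23\Big)Bd .$$

By (3.2),

$$\|T_{1/4}\|\le\tfrac{17}{144}\,\omega\|d\|^2,\qquad \|T_{-1/8}\|\le\tfrac{11}{36}\,\omega\|d\|^2 .$$

We have $G(p)=-d/3+T_{2/3}$ and $x^*-p=d/3+z$. Taylor's formula at $p$ therefore gives

$$0=G(x^*)=T_1+z+Bz+R,\qquad \|R\|\le\tfrac\omega2\|x^*-p\|^2 .$$

Substituting $z=-T_1-Bz-R$ twice, we obtain

$$
\begin{aligned}
x_+-x^*&=-\tfrac34Bd+\tfrac98B^2d-z\\
&=T_{1/4}+R+B\big(z+\tfrac98Bd\big)\\
&=T_{1/4}-BT_{-1/8}+(I-B)R-B^2z .
\end{aligned}
$$

Taking norms proves (i).

(ii) Taylor's formula at $x$ gives $\|z\|\le u\xi/2$. Hence $\|d\|\le(1+u/2)\xi$, and

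$$\|x^*-p\|=\big\|\tfrac13(x^*-x)+\tfrac23z\big\|\le\frac{(1+u)\xi}3,\qquad \|B\|\le\tfrac23\omega\|d\|\le\frac{u(2+u)}3 .$$

Now apply (i). $\square$

**Theorem 3.4** *Assume (1.3)–(1.5) and* (K). *Suppose that $\bar U(x_0,\rho)\subseteq\mathcal D$, where $\rho=r+u_1\xi_1\le2\eta$. Then (JM) is well defined, and $x_n,y_n\in\bar U(x_0,\rho)$ for all $n$. Both sequences converge to a solution $x^*\in\bar U(x_0,r)$, which is the only solution in $\mathcal D\cap U(x_0,2/M_0-r)$. For $n\ge1$,*

$$\|x_n-x^*\|\le\xi_n,\qquad \|y_n-x^*\|\le\tfrac12u_n\xi_n .$$

*Proof* Existence and uniqueness were shown in Remarks 2.2(2).

By (1.4), $\|B_0\|\le2h_0/3$. Hence $\|x_1-y_0\|\le\varepsilon\eta$ and $\|x_1-x_0\|\le(1+\varepsilon)\eta\le r$. By (2.5),

$$\|x_1-x^*\|\le E_1\eta.$$

Also by (2.5), $\|x^*-p\|\le(\tau-2/3)\eta$ in the first step. Lemma 3.3(i), with $\omega=M$ and $\beta=2h_0/3$, then gives

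$$\|x_1-x^*\|\le E_2\eta.$$

Together with (2.3), this proves the case $n=1$ of

$$x_n\in\bar U(x_0,\rho),\qquad \|x_n-x^*\|\le\xi_n,\qquad \|F'(x_n)^{-1}\|\le1/a_n. \tag{3.3}$$

Assume (3.3) for some $n\ge1$, and apply Lemma 3.3(ii) with $\omega=M/a_n$. Using Lemma 3.2, we get $\|y_n-x^*\|\le u_n\xi_n/2\le u_1\xi_1$, so $y_n\in\bar U(x_0,\rho)$. Hence

$$\|x_{n+1}-x^*\|\le\xi_{n+1},\qquad \|x_{n+1}-x_0\|\le r+\xi_{n+1}\le\rho.$$

Since $1-M_0(r+\xi_{n+1})=a_{n+1}>0$, estimate (2.3) completes the induction. Convergence follows from $\xi_n\to0$. $\square$

For small $h_0$, the constant $M$ can be removed as well. Results of this kind for Newton's method appear in [10].

**Proposition 3.5** *Assume only (1.3) and (1.4), with $h_0\le0.18$ and $\bar U(x_0,1.3\eta)\subseteq\mathcal D$. Then (JM) is well defined and converges to $x^*$. For $n\ge1$, we have $\|\Gamma_0F(x_{n+1})\|\le0.95\|\Gamma_0F(x_n)\|$.*

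*Proof* After enlarging $M_0$ and rescaling, we may take $x_0=0$, $M_0=1$ and $\eta=0.18$. Put $R=0.23$. We prove by induction that

$$\|x_n\|\le R,\qquad \|F(x_n)\|\le0.039\qquad(n\ge1).$$

As above, $\|x_1-y_0\|\le0.01912$ and $\|x_1\|\le0.19912$, so (2.4) gives the case $n=1$.

Assume the bounds for some $n$. By (2.4), $\|x_n-F(x_n)\|\le0.20645$. Write $F'(x_n)=I-P$, where $\|P\|\le R$, and let $\Gamma=\sum_{k\ge0}P^k$. Since $\|\Gamma-I\|<0.3$, we have $\|y_n\|\le R$. Thus $F'(p)=I+V$ with $\|V\|\le R$, and $x_{n+1}=x_n-HF(x_n)$, where

$$H=\Gamma-\tfrac34\Gamma(P+V)\Gamma+\tfrac98\Gamma(P+V)\Gamma(P+V)\Gamma .$$

Expand $H$ in the noncommuting variables $P$ and $V$. The coefficient of $P^k$ is $1-\frac34k+\frac9{16}k(k-1)$, and that of $P^iVP^j$ is $-\frac34+\frac98(i+j)$. Every word with two letters $V$ has coefficient $\frac98$. Only the coefficient of the word $V$ is negative. With $b=2R/(1-R)$, it follows that

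$$\|H-I\|\le\frac{1-\frac34b+\frac98b^2}{1-R}-1+\frac32R<0.584 .$$

Hence $\|x_{n+1}\|\le0.20645+0.584\cdot0.039<R$, and

$$\|F(x_{n+1})\|\le\|(I-H)F(x_n)\|+R\|HF(x_n)\|\le0.95\|F(x_n)\| .$$

This completes the induction. The steps are summable, and the limit is a solution. It equals $x^*$ by Remarks 2.2(2). $\square$

## 4 Semilocal convergence analysis of (JM) in Hilbert spaces

Let $\mathcal X$ be a Hilbert space, which we may regard as real. Kantorovich's argument for Newton's method [6] rests on the fact that the balls $\bar U(x_n,2\|F'(x_n)^{-1}F(x_n)\|)$ are nested. The next lemma with $\theta=1$ establishes this property for (JM). The case $\theta<1$ lets us exploit $M_0$ in the first step, as Argyros and Hilout [11] did for Newton's method.

**Lemma 4.1** *Let $0.9\le\theta\le1$. Let $F'(x)$ be invertible, $\delta=\|d\|>0$ and $\bar U(x,2\delta)\subseteq\mathcal D$. Suppose that, for $w,w'$ in this ball,*

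$$\|G'(w)-I\|\le\frac{\theta}{2\delta}\|w-x\|,\qquad \|G'(w)-G'(w')\|\le\frac1{2\theta\delta}\|w-w'\| .$$

*Then $\frac58\delta\le\|x_+-x\|\le\frac{11}8\delta$, the operator $F'(x_+)$ is invertible, and*

$$2\|F'(x_+)^{-1}F(x_+)\|\le\theta\big(2\delta-\theta\|x_+-x\|\big). \tag{4.1}$$

*Proof* By translation and scaling, we may take $x=0$ and $\delta=1$. Put $\omega=1/(2\theta)$ and $Q=-3B$. Then $\|Q\|\le\theta$, and

$$x_+=p+q,\qquad q=\tfrac13d+\tfrac14Qd+\tfrac18Q^2d .$$

Thus $\|x_+-d\|\le3/8$ and $\|G'(x_+)-I\|\le11/16$. This proves the first two claims.

Write

$$q=\lambda k,\qquad -G'(x_+)^{-1}G(x_+)=\nu\ell,$$

where $k,\ell$ are unit vectors, $0\le\lambda\le17/24$ and $\nu\ge0$. Since $\|x_+\|\le2/3+\lambda$, it suffices to prove that

$$\nu\le\nu_0:=\theta-\theta^2\big(\tfrac13+\tfrac\lambda2\big).$$

Suppose that $\nu>\nu_0$. Then $\nu>\theta-11\theta^2/16\ge5/16$. Put

$$v_1=k-\ell,\qquad v_2=d-k,\qquad v_3=Q^2d-k,\qquad W=G(p)+G'(p)(q+\nu\ell).$$

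We derive incompatible upper and lower bounds for $\|W\|$.

*Step 1: the upper bound.* Let $A(t)=G'(p+tq)$. Since $G(x_+)+\nu G'(x_+)\ell=0$, integration by parts gives

$$W=-\int_0^1\mathrm dA(t)\,\big((1-t)q+\nu\ell\big).$$

By (3.2), $\|W\|\le\omega\lambda\int_0^1\|tq+\nu\ell\|\,\mathrm dt$. From $\|tq+\nu\ell\|^2=(t\lambda+\nu)^2-t\lambda\nu\|v_1\|^2$ we get

$$\|tq+\nu\ell\|\le t\lambda+\nu-\frac{t\lambda\nu\|v_1\|^2}{2(t\lambda+\nu)} .$$

By the Cauchy–Schwarz inequality,

$$\int_0^1\frac{t\,\mathrm dt}{t\lambda+\nu}\ge\frac{1/4}{\lambda/3+\nu/2}=\frac3{2(2\lambda+3\nu)} .$$

Moreover, $\omega\ge1/2$ and $\nu\ge5/16$, so

$$\frac{3\omega\lambda^2\nu}{4(2\lambda+3\nu)}\ge\frac{15\lambda^2}{8(32\lambda+15)}\ge\gamma:=\max\Big\{0,\frac{6\lambda-1}{144}\Big\}.$$

The last inequality holds because $78\lambda^2-58\lambda+15>0$ for all $\lambda$. Therefore

$$\|W\|\le\omega\big(\tfrac12\lambda^2+\lambda\nu\big)-\gamma\|v_1\|^2. \tag{4.2}$$

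*Step 2: the lower bound.* Put $T=G(p)-G(0)-\frac12(I+G'(p))p$. Since $G'(p)=I-Q/3$, we have $G(p)=-d/3-Qd/9+T$. Hence

$$W=\nu\big(I-\tfrac13Q\big)\ell+\tfrac1{36}Qd+\tfrac1{24}(I-Q)Q^2d+T. \tag{4.3}$$

We bound $\langle T,\ell\rangle$ by the two-point inequality for functions with Lipschitz gradient, which appears in Wells [12] (see also [13]). We include its short proof.

The function $\varphi=\langle G,\ell\rangle$ has an $\omega$-Lipschitz gradient. Put $g=\nabla\varphi(p)-\nabla\varphi(0)=-Q^*\ell/3$ and $w=p/2-g/(2\omega)$. Then $\|w\|\le\|p\|$, and

$$\varphi(0)+\langle\nabla\varphi(0),w\rangle-\tfrac\omega2\|w\|^2\le\varphi(w)\le\varphi(p)+\langle\nabla\varphi(p),w-p\rangle+\tfrac\omega2\|w-p\|^2 .$$

Rearranging gives

$$\langle T,\ell\rangle\ge\frac{\|g\|^2}{4\omega}-\frac{\omega\|p\|^2}4=\frac{\theta\|Q^*\ell\|^2-1/\theta}{18}\ge\frac{\|Q^*\ell\|^2-1}{18}-\frac{1-\theta}9 .$$

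In the last step we used $\|Q^*\ell\|^2+1/\theta\le\theta^2+1/\theta\le2$.

Let $m=\ell-Q^*\ell$. Then $\langle m,\ell\rangle\ge0$ and $\|Q^*\ell\|^2-1=\|m\|^2-2\langle m,\ell\rangle$. By (4.3),

$$
\begin{aligned}
\langle W,\ell\rangle\ge{}&\frac{2\nu}3+\frac{\langle d,\ell\rangle}{36}-\frac{1-\theta}9\\
&+\Big(\frac\nu3-\frac19\Big)\langle m,\ell\rangle+\Big\langle m,\frac{Q^2d}{24}-\frac d{36}\Big\rangle+\frac{\|m\|^2}{18}.
\end{aligned}
$$

Since $\nu/3-1/9\ge-1/72$, the second line is at least

$$\frac{\langle m,\,3Q^2d-2d-\ell\rangle}{72}+\frac{\|m\|^2}{18}\ge-\frac{\|3Q^2d-2d-\ell\|^2}{1152}.$$

Consequently,

$$\|W\|\ge\frac{2\nu}3+\frac1{36}-\frac{1-\theta}9-Z, \tag{4.4}$$

where

$$Z=\frac{\|d-\ell\|^2}{72}+\frac{\|3Q^2d-2d-\ell\|^2}{1152}\le\frac1{18}+\frac1{32}<0.09 .$$

*Step 3: comparison.* By (4.2) and (4.4),

$$P:=\nu\Big(\frac23-\omega\lambda\Big)+\frac1{36}-\frac{1-\theta}9-\frac{\omega\lambda^2}2\le Z-\gamma\|v_1\|^2. \tag{4.5}$$

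Put

$$\mu=\frac{1-\theta}4+\frac{1-\theta^4}{16}\le\frac1{20},\qquad \Lambda=\frac{17}{24}-\lambda-\mu .$$

We have $\lambda=\langle q,k\rangle$, and

$$\langle d,k\rangle=1-\tfrac12\|v_2\|^2,\qquad \langle Qd,k\rangle\le\theta,\qquad \langle Q^2d,k\rangle\le\tfrac12(1+\theta^4-\|v_3\|^2).$$

Hence $\Lambda\ge\|v_2\|^2/6+\|v_3\|^2/16\ge0$. It follows that

$$
\begin{aligned}
1152Z&=16\|v_1+v_2\|^2+\|v_1-2v_2+3v_3\|^2\\
&\le\big(20\|v_1\|^2+80\|v_2\|^2\big)+\big(3\|v_1\|^2+12\|v_2\|^2+27\|v_3\|^2\big)\\
&\le23\|v_1\|^2+576\Lambda .
\end{aligned}
$$

Also $23-1152\gamma\le31-48\lambda\le48\Lambda$ and $\|v_1\|^2\le4$. Thus (4.5) yields

$$P\le\tfrac12\Lambda+\tfrac16\Lambda=\tfrac23\Lambda\qquad\text{and}\qquad P<0.09. \tag{4.6}$$

On the other hand, $\omega\lambda<2/3$, so $P$ is strictly larger than its value at $\nu=\nu_0$. Expanding that value gives

$$P>\tfrac23\Lambda+(1-\theta)\psi,$$

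where

$$\psi=\frac{4\theta-7}{18}+\frac{(1+\theta)(1+\theta^2)}{24}+\frac{(1+2\theta)\lambda}6-\frac{(1+\theta)\lambda^2}{4\theta}.$$

The quantity $\psi$ increases with $\theta$. Evaluating it at $\theta=0.9$ gives

$$\psi\ge-0.046+0.466\lambda-0.528\lambda^2.$$

This concave function is positive at $\lambda=1/6$ and at $\lambda=17/24$. So $P>2\Lambda/3$ if $\lambda\ge1/6$. If $\lambda<1/6$, then $\psi\ge-0.046$ and $\Lambda>0.49$, so $P>0.3$. Both cases contradict (4.6). $\square$

**Theorem 4.2** *Let $\mathcal X$ be a Hilbert space. Assume (1.3)–(1.5) and*

$$\eta\sqrt{M_0M}\le\tfrac12 .$$

*Let $\rho=2\eta$ if $h_0\le0.45$, and $\rho=1/M_0<20\eta/9$ otherwise. Suppose that $\bar U(x_0,\rho)\subseteq\mathcal D$. Then (JM) is well defined, and $x_n,y_n\in\bar U(x_0,\rho)$ for all $n$. Both sequences converge to the unique solution $x^*$ in $\bar U(x_0,r)$.*

*If $h_0\le0.45$, the estimates of Theorem 3.4 hold. If $h_0>0.45$, then with $\delta_n=\|y_n-x_n\|$ we have, for $n\ge1$,*

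$$\|x_{n+1}-x_n\|+2\delta_{n+1}\le2\delta_n,\qquad \|x_n-x^*\|\le2\delta_n,\qquad \delta_{n+1}\le\tfrac{11}{16}\delta_n. \tag{4.7}$$

*The constant $1/2$ cannot be replaced by a larger one, even when $\mathcal D=\mathcal X=\mathbb R$.*

*Proof* The case $h_0\le0.45$ is contained in Theorem 3.4. Let $0.45<h_0\le1/2$. If some $\delta_n$ vanishes, the iteration is stationary from then on, so we consider only steps with $\delta_n>0$.

Put $b_n=1-M_0\|x_n-x_0\|$. We claim that

$$b_n>0,\qquad 2M\delta_n\le b_n\qquad(n\ge1). \tag{4.8}$$

Take $\theta=2h_0$. Then $M_0\le\theta/(2\delta_0)$ and $2M\theta\delta_0\le4h_0h\le1$. So Lemma 4.1 applies at $x_0$. It gives $b_1\ge5/16$ and

$$2M\delta_1\le2M\theta\delta_0\Big(1-\frac{\theta\|x_1-x_0\|}{2\delta_0}\Big)\le b_1 .$$

Assume (4.8) for some $n$. Since $2\delta_n\le b_n/M_0$, the ball $\bar U(x_n,2\delta_n)$ lies in $\bar U(x_0,1/M_0)$. By (2.3), the map $F'(x_n)^{-1}F'$ has Lipschitz constant $M/b_n\le1/(2\delta_n)$. Lemma 4.1 with $\theta=1$ now gives the first inequality in (4.7). Hence

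$$2M\delta_{n+1}\le b_n-M\|x_{n+1}-x_n\|\le b_{n+1}.$$

Also $b_{n+1}\ge b_n-\frac{11}8M\delta_n\ge\frac5{16}b_n>0$. This proves (4.8).

The third inequality in (4.7) follows from the first, because $\|x_{n+1}-x_n\|\ge5\delta_n/8$. Summing the first inequality shows that $x_n$ converges to a point $x^*$ with $\|x_n-x^*\|\le2\delta_n$. Since $\|F(x_n)\|\le\|F'(x_n)\|\delta_n\le2\delta_n\to0$, this point is a solution.

If $h_0<1/2$, then $1/M_0<2/M_0-r$, so $x^*$ is the solution of Remarks 2.2(2). If $h_0=1/2$, then $r=1/M_0$. By strict convexity, the average of $M_0\|x-x_0\|$ over any nondegenerate segment in $\bar U(x_0,r)$ is less than $1$. This again gives uniqueness.

Finally, take $F(t)=t^2/2-t+\eta$ on $\mathbb R$ with $x_0=0$. Here $M_0=M=1$, and there is no solution when $\eta>1/2$. $\square$

## 5 Order of convergence and examples

Higher derivatives are needed only for the rate of convergence. The proof below uses a residual identity of the kind introduced in [2].

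**Proposition 5.1** *Assume the hypotheses of Theorem 3.4, or those of Theorem 4.2 with $h_0<1/2$. Then $\|x_{n+1}-x^*\|=O(\|x_n-x^*\|^2)$. If in addition (2.1) holds for some finite $N$ and $L$, then*

$$\|x_{n+1}-x^*\|\le\Big(\frac{5M^3}{8S^3}+\frac{MN}{12S^2}+\frac{L}{216S}+o(1)\Big)\|x_n-x^*\|^4 .$$

*Proof* By (2.3), $\|F'(x_n)^{-1}\|\le1/S+o(1)$. So Lemma 3.3(ii) gives the first claim.

For the step from $x_n$, put

$$\delta=\|d\|,\qquad e=x_{n+1}-y_n,\qquad k=M\|F'(x_n)^{-1}\|\delta,\qquad A(s)=F'(x_n+sd)-F'(x_n).$$

Then $\|B\|\le2k/3$ and $\|e\|\le k(1+k)\delta/2$. Also $e+\frac32Be=-\frac34Bd+\frac{27}{16}B^3d$. Taylor's formula at $y_n$ therefore gives

$$F(x_{n+1})=\Big(\int_0^1A(s)\,\mathrm ds-\tfrac34A(\tfrac23)\Big)d+\big(A(1)-\tfrac32A(\tfrac23)\big)e+\tfrac{27}{16}A(\tfrac23)B^2d+R,$$

with $\|R\|\le M\|e\|^2/2$.

Since $A(0)=0$, the first bracket is the error of the two-point Radau rule. It equals $\int_0^1\mathcal K\,\mathrm dA''$, where the Peano kernel $\mathcal K(s)$ is $s^2(3-4s)/24$ for $s\le2/3$ and $(1-s)^3/6$ for $s\ge2/3$. This kernel is nonnegative and has integral $1/216$. The second bracket is one third of the divided difference $A[0,\frac23,1]$, so its norm is at most $N\delta^2/6$. Hence

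$$\|F(x_{n+1})\|\le\frac{L\delta^4}{216}+\frac{Nk(1+k)\delta^3}{12}+\frac{Mk^2\delta^2}8\big(4+(1+k)^2\big).$$

The second claim now follows from the three estimates $k\le(M/S+o(1))\delta$, $\ \delta\le(1+o(1))\|x_n-x^*\|$ and $\|x_{n+1}-x^*\|\le(1/S+o(1))\|F(x_{n+1})\|$. $\square$

**Example 5.2** On $C[0,1]$, let

$$F(x)(s)=x(s)-g(s)-\lambda\int_0^1\big(\min\{s,t\}-st\big)\,x(t)|x(t)|\,\mathrm dt,$$

with $\lambda\ne0$ and $g\ne0$. For $x_0=0$ we have $\eta=\|g\|$ and $M_0=M=|\lambda|/4$. By Theorem 3.4, (JM) converges whenever $|\lambda|\,\|g\|\le1.88$. The results of [1, 2] do not apply, because $F''(0)$ does not exist.

**Example 5.3** *On $\mathbb R^4$ with the $\ell^1$ norm, there is an operator satisfying (1.3)–(1.5) on the whole space, with $M_0=M=1$ and $\eta<1/2$, for which (JM) reaches a point $x_m$ where $F(x_m)\ne0$ and $F'(x_m)$ is singular.*

We start in $\mathbb R^3$ with the $\ell^1$ norm and $\eta=1/2$. Write $[t]=\frac12\max\{t,0\}^2$, and define

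$$
\begin{aligned}
F_1(a,b,c)&=a-\eta-\tfrac12a^2+[a-\tfrac13],\\
F_2(a,b,c)&=(1-a)b-\tfrac12b^2-[a-\tfrac13]+[a-\tfrac23],\\
F_3(a,b,c)&=(1-a-b)c+[a-\tfrac23]+\chi(c).
\end{aligned}
$$

The function $\chi$ is chosen below. It vanishes near $0$, and $\chi'$ is $1$-Lipschitz. Each column of $F'$ is $1$-Lipschitz in each variable. Hence, for $x_0=0$, we have $F'(x_0)=I$ and may take $M_0=M=1$.

*The first two steps.* We have $B_0=-I/3$ and $x_1=(11/16,0,0)$. Put $\alpha=a-2/3$ and $\sigma=1-a-b$. For $\alpha\ge0$,

$$\big(\tfrac32F_1,\,-F_1-F_2,\,F_3\big)=\big(\alpha,\ \tfrac12(\sigma^2-\alpha^2),\ \sigma c+\tfrac12\alpha^2+\chi(c)\big).$$

By affine invariance we may compute with this system, in the coordinates $(\alpha,\sigma,c)$. First take $\chi=0$. In units of $1/48$, we have $x_1=(1,15,0)$, and the second step gives

$$d=\big(-1,-\tfrac{113}{15},\tfrac1{30}\big),\qquad \tfrac32Bd=\tfrac1{3375}(0,\,12544,\,112),$$

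$$\tfrac94B^2d=(0,\,-1.8666\ldots,\,-0.008406\ldots),\qquad x_2=(0,\ 4.674\ldots,\ 0.01253\ldots).$$

Return to the original units, and write $x_2=(0,\sigma_2,c_2)$. Then $\sigma_2,c_2>0$. The point $p$ of the second step has $\alpha>0$ and $c=1/(45\cdot48)>1.2c_2$. So the first two steps are the same for every $\chi$ with support in $(0,1.2c_2]$.

*The choice of $\chi$.* Put $t_2=c_2/\sigma_2$, and define for $n\ge2$

$$t_{n+1}=t_n+0.06\,t_n^2,\qquad \sigma_{n+1}=\tfrac5{16}\sigma_n,\qquad c_n=t_n\sigma_n .$$

Since $t_n\to\infty$, there is a first index $m$ with $t_m>1$. For $2\le n<m$ we have $c_{n+1}\le0.34c_n$, so the intervals $I_n=[0.8c_n,1.2c_n]$ are disjoint.

Let $\chi\in C^1$ vanish outside these intervals, with $\chi''=1$ on $(0.9c_n,1.1c_n)$ and $\chi''=-1$ on the rest of $I_n$. Then $\chi(c_n)=-c_n^2/100$ and $\chi'(c_n)=0$.

*The later steps.* We show by induction that $x_n=(0,\sigma_n,c_n)$ for $2\le n\le m$. Assume this for some $n<m$. Then

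$$d=\big(0,\,-\tfrac12\sigma_n,\,-\tfrac12c_n+\tfrac1{100}t_nc_n\big).$$

The $c$-coordinate of $p$ is $\frac23(1+t_n/100)c_n$, which lies outside the support of $\chi$.

Identify $(\sigma,c)$ with the dual number $\sigma+cj$, where $j^2=0$. In the plane $\alpha=0$, the Jacobians at $x_n$ and at $p$ are multiplication by $x_n$ and by $p$. Moreover, $d=\varrho x_n$ with $\varrho=-\frac12+t_n^2j/100$. Thus $B$ acts as multiplication by $2\varrho/3$, and

$$x_{n+1}=x_n\big(1+\varrho-\tfrac12\varrho^2+\tfrac12\varrho^3\big)=\tfrac5{16}\sigma_n(1+t_nj)(1+0.06\,t_n^2j)=\sigma_{n+1}+c_{n+1}j .$$

This completes the induction. With $s(x)=a+b+c$, we conclude that

$$s(x_m)=1-\sigma_m+c_m>1,\qquad F(x_m)\neq0 .$$

*The breakdown.* Keep $\chi$ fixed. The matrices $F'(x_n)$ with $n<m$ are invertible, so $x_1,\dots,x_m$ depend continuously on $\eta$ near $1/2$. Hence the last two properties persist for some $\eta<1/2$. Fix such an $\eta$, and add a variable $w$ and a component

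$$F_4=\big(1-s(x)/s(x_m)\big)w .$$

On $\mathbb R^4$ with the $\ell^1$ norm, we still have $F'(0)=I$ and $M_0=M=1$. The iterates are $(x_n,0)$ for as long as they are defined. The last row of the Jacobian vanishes at $(x_m,0)$. It does not vanish earlier if $\eta$ is chosen close enough to $1/2$, because $s(x_n)\le1<s(x_m)$ for $n<m$ when $\eta=1/2$. This proves the assertion.

**Remarks 5.4** (1) Let $\kappa^*$ be the supremum of the constants $\kappa$ for which $\eta\sqrt{M_0M}\le\kappa$ guarantees convergence of (JM) under (1.3)–(1.5) with $\mathcal D=\mathcal X$. Over all Hilbert spaces, $\kappa^*=1/2$. Over all Banach spaces, Theorem 3.4 and Example 5.3 give $0.47\le\kappa^*<1/2$.

(2) When $M_0=M$, the main theorem of [1] requires $M\eta<1/4$, by (2.2), together with restrictions on $N$ and $L$. Here $M\eta\le0.47$ suffices, and $M\eta\le1/2$ suffices in a Hilbert space. In other spaces, a criterion that assumes $N$ and $L$ small can admit values of $M\eta$ between $0.47$ and $1/2$. Theorem 3.4 does not cover those cases.

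(3) Our comparison with [1, 2] concerns the smoothness assumptions and the numerical criteria. The ball that we require to lie in $\mathcal D$ can be larger than theirs. The radius in [1] cannot be kept as printed. Indeed, for $F(t)=t^2/2-t+0.1$ and $x_0=0$, with $M_0=M=1$ and $N=L=0$, the majorizing sequence (3.5) of [1] tends to $0.10555\ldots$, whereas the nearest root is $1-\sqrt{0.8}=0.10557\ldots$.

## 6 Conclusions

The semilocal convergence of the inverse-free Jarratt method needs no derivative beyond the first. If $F'$ is Lipschitz continuous on the stated ball, then $\eta\sqrt{M_0M}\le0.47$ suffices in Banach spaces, and $\eta\sqrt{M_0M}\le1/2$ suffices in Hilbert spaces. The Hilbert space constant is optimal. The best Banach space constant lies in $[0.47,1/2)$, and we have not determined its exact value.
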